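\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Pop}{\mathrm{Pop}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bi}{\mathbf{i}}

\title{On Learning Verifiers that Withstand Adaptive Provers\\ from Correct Proofs Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier for Chain-of-Thought reasoning must stay reliable when provers adapt to it. Balcan, Blum, Li and Sharma showed that learning such a verifier from correct proofs can take $\Omega(|H|)$ examples, even for a class $H$ of VC dimension one. They asked whether some form of interaction avoids this cost. We show that it is enough to let the verifier remember what it has accepted. Our verifier receives no labels after training. Over any period it accepts at most an $\epsilon$ fraction of faulty proofs, up to an additive term, and at every moment it would accept most honest proofs. This holds indefinitely, against provers that choose the problems and know the target, the training set and the verifier's state. For every finite class of bounded VC dimension, the sample size and the additive term are polynomial in $\log\log|H|$ and in the logarithm of the proof length. Polynomial dependence on $\log\log|H|$ is necessary. We also treat arbitrary VC classes when the training set is secret. There, $m$ training proofs withstand about $m^2$ adaptive submissions, which is tight up to logarithmic factors.
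\end{abstract}

\section{Introduction}

Learned verifiers grade, filter and reward the reasoning of language models. In each of these uses the prover reacts to the verifier, so accuracy on a fixed distribution of traces is not enough. A single flaw, once found, can be exploited in every later submission.

Balcan, Blum, Li and Sharma~\cite{BBLS} capture this requirement with \emph{trustable} verifiers, which reject all faulty traces on most problems. The most readily available training data is one correct proof for each of some random problems. For such data they prove a lower bound of $\Omega(|H|)$ examples, which is exponential in the description length of a verifier. They close by asking whether other assumptions, or a model of interactive verification, can circumvent this bound.

We give a positive answer that keeps the training data, places no restriction on the prover, and uses no expert feedback. The verifier may base its verdict on the proofs it accepted earlier, and soundness is measured by the number of faulty proofs it accepts. The verifier never finds out whether an accepted proof was faulty. It can, however, notice when many accepted proofs would be faulty for the same reason, and stop accepting proofs of that kind.

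With $O(\log|H|)$ examples, multiplicative weights turns this idea into an algorithm. But $\log|H|$ can be linear in the proof length $T$ even at constant VC dimension, whereas the in-distribution verifiers of~\cite{BBLS} need only $O(\log T)$ examples. Closing this exponential gap is the main difficulty, because memory opens a new line of attack. A prover that knows the training set can try to steer the verifier into a state that accepts all the training proofs and rejects most other honest ones. We show that this attack can succeed at VC dimension three. Our main theorem is that $\mathrm{polylog}(T)$ examples defeat it for every class of bounded VC dimension.

\subsection{Contributions}

Let $d$ and $d^*$ be the VC and dual VC dimensions of $H$, and let $L=\lceil\log\log|H|\rceil$. Let $\epsilon$ and $\eta$ be the soundness and completeness errors.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, learns a verifier from $\tO(d^4d^{*3}L^2\log T/(\epsilon\eta))$ correct proofs. The verifier is deterministic, keeps nothing secret, and can be used for an unlimited number of submissions. At bounded VC dimension the cost is polylogarithmic in $T$ and polynomial in $\log\log|\Sigma|$, where $\Sigma$ is the set of reasoning steps. The factor $1/(\epsilon\eta)$ is optimal up to logarithms.
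\item Suppose that a prover which finds flaws whenever they exist is available during training. Then we obtain a memoryless trustable verifier in the original sense of~\cite{BBLS} that is sound on every problem (Corollary~\ref{cor:stateless}). The prover's outputs are never labeled.
\item With a secret training set, $\tO(d\log T\sqrt n)$ proofs suffice for $n$ submissions at constant accuracy, for every VC class. The algorithm accesses $H$ only through empirical risk minimization (Theorem~\ref{thm:secret}).
\item We prove lower bounds in both settings (Theorem~\ref{thm:lower}). Polynomial dependence on $L$ is necessary in the first, and the factor $\sqrt n$ is necessary in the second.
\item Our main technique also applies to prediction with abstention under adaptive adversarial injections. There it gives loss $\tO(d^{4/3}d^*(Ln)^{2/3})$ for every finite class (Appendix~\ref{app:injection}).
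\end{itemize}

\subsection{Related work}

{\it Learning verifiers.} Balcan et al.~\cite{BBFLS} study online verifiers that are told the first faulty step after each submission. Hanneke et al.~\cite{HMVZ} study one-sided learning from positive examples and membership queries. Both rely on an expert who labels new inputs, which we do not have. For Chain-of-Thought generation, the sample complexity is independent of trace length~\cite{HMM,Li}. Theorem~\ref{thm:lower} shows that our problem behaves differently.

{\it Learning from demonstrations.} Joshi et al.~\cite{JLB} learn to generate one correct answer from $O(\log|H|)$ demonstrations. Like Syed and Schapire~\cite{SS}, they raise the weight of hypotheses under which the learner did badly. Algorithm~\ref{alg:filter} uses this update, and we regard Theorem~\ref{thm:finite} as an adaptation of their idea.

{\it Selective prediction under distribution shift.} This is the closest line of work. Goldwasser et al.~\cite{GKKM} classify an adversarial, unlabeled test set with few errors and few rejections of natural points. They need the whole test set before giving any verdict. Goel et al.~\cite{GHMS} introduced a sequential model with label feedback, and handled all VC classes when the distribution is known. Unknown distributions are studied in~\cite{EG,YB,BEGNY,Mon}. Against adaptive adversaries, the bounds we know of require further structure, such as small inference dimension~\cite{EG} or reduction dimension~\cite{YB}. For a general finite class $F$ they are polynomial in $\log|F|$ or in the logarithm of the domain size. Yu and Blanchard~\cite{YB} ask what is possible for general VC classes. Appendix~\ref{app:injection} improves the dependence on size exponentially.

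{\it Techniques.} Our popular sets come from halving with a biased threshold~\cite{HLL}, and they resemble the containers of Kleitman and Winston~\cite{KW}. Moran et al.~\cite{MSWY} used packing bounds in a recursion of depth $\log\log|H|$ to construct compression schemes. Experts that guess when to update are due to Ben-David et al.~\cite{BPS}. Section~\ref{sec:secret} combines random playout~\cite{RSS} with adaptive data analysis~\cite{DFH,BNS}. Theorem~\ref{thm:lower}(b) uses the interactive fingerprinting attack~\cite{Tar,HU,SU}. The principal new ingredients are Lemma~\ref{lem:shrink}, the decomposition built on it, and the class constructed in Section~\ref{sec:lower}.

\section{Setup and Definitions}

We follow~\cite{BBLS}. Let $X$ be a set of problems and $\Sigma$ a set of reasoning steps, both countable. Let $H\subseteq\{\mathrm{YES},\mathrm{NO}\}^{X\times\Sigma^*}$ be a class of verifiers. A \emph{proof} is a pair $z=(x,\tau)\in X\times\Sigma^T$. Its \emph{steps} are its $T$ prefixes $(x,(\tau_1,\dots,\tau_j))$. A proof \emph{meets} a set $C$ of steps if one of its steps lies in $C$.

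Let $R_h$ be the set of steps on which $h$ says NO. We identify verifiers that have the same $R_h$. The verifier $h$ rejects a proof if the proof meets $R_h$. A proof is \emph{faulty} if the unknown target $h^*\in H$ rejects it. The training set is $S\sim D^m$, where $D$ is an arbitrary unknown distribution over proofs that are not faulty. We write
\[
\mu(C)=\Pr_{z\sim D}[z\text{ meets }C].
\]
The function $\mu$ is monotone and subadditive.

Let $d$ be the VC dimension of $\{R_h\}$. Let $d^*$ be its dual VC dimension, the largest number of sets $R_h$ whose Venn diagram has no empty cell. We take both to be at least one, and recall that $d^*<2^{d+1}$~\cite{Ass}. Let $\Delta$ be the VC dimension of $H$ as a class of functions on whole proofs. Sauer's lemma gives $\Delta=O(d\log T)$.

Logarithms are in base two, and $\log T$ is read as $1$ when $T=1$. The notation $\tO$ hides factors polylogarithmic in $d,d^*,\Delta,L,\log T$, the inverse error parameters, and any finite horizon.

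We use three standard facts about a family of sets of VC dimension at most $d$.
\begin{itemize}
\item[(F1)] It induces at most $(s+1)^d$ subsets of any $s$ points (Sauer's lemma).
\item[(F2)] With probability $1-\delta$, a sample of size $O((d\log(2/\gamma)+\log(1/\delta))/\gamma)$ hits every member of probability greater than $\gamma$~\cite{BEHW}.
\item[(F3)] For every distribution $Q$ and $\xi\in(0,1)$, some subfamily of size at most $e(d+1)(2e/\xi)^d\le(30/\xi)^d$ contains, for each member $R$, a set $R'$ with $Q(R\triangle R')\le\xi$~\cite{Hau}.
\end{itemize}

\begin{remark}
For finite $X$ and $\Sigma$, (F1) gives $\log|H|=O(d(\log|X|+T\log|\Sigma|))$. Thus $L$ is logarithmic in $d$ and in the number of bits needed to write down a problem and its proof.
\end{remark}

\section{Amortized Trustable Verification}

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
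\begin{tabular}{lccc}
\hline
 & Theorem~\ref{thm:finite} & Theorem~\ref{thm:main} & Theorem~\ref{thm:secret}\\ \hline\hline
Training set & public & public & secret\\
Submissions & unlimited & unlimited & $n$\\
Sample size $m$ & $O(\log|H|)$ & $\tO(d^4d^{*3}L^2\log T)$ & $\tO(\Delta\sqrt n)$\\
Burst $B$ & $O(\log|H|)$ & $\tO(d^3d^*L\log T)$ & $\tO(\Delta)$\\
Lower bound & & $m+B=\Omega(L/\log L)$ at $d\le3$ & $m=\Omega(\sqrt{n/B})$ at $\Delta=O(\log n)$\\ \hline
\end{tabular}
\caption{Our bounds for constant $\epsilon,\eta,\delta$. Verifiers without memory can need $\Omega(|H|)$ examples.}
\end{table}

After training, the verifier receives proofs one at a time and must accept or reject each before seeing the next. It may keep state, and it gets no feedback. The prover is computationally unbounded, knows $h^*$, $D$ and the learning algorithm, and sees all verdicts. The training set is \emph{public} if the prover also sees $S$, and \emph{secret} otherwise.

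\paragraph{Goal:} No prover should get many faulty proofs accepted, or cause the verifier to turn away honest users. The prover can sample from $D$ itself, so the following definition covers any interleaving of honest and dishonest submissions.

\begin{definition}[ATVPAC-learnable]\label{def:main}
Fix $\epsilon,\eta,\delta\in(0,1)$ and $n\le\infty$. A learner \emph{ATVPAC-learns $H$ from $m$ proofs, for $n$ submissions and with burst $B$}, if the following hold for every $h^*\in H$, every $D$ as above, and every prover.
\begin{itemize}
\item \emph{Soundness.} With probability at least $1-\delta$, in every interval of the first $n$ submissions,
\[
\#\{\text{accepted faulty proofs}\}\le B+\epsilon\cdot\#\{\text{accepted proofs}\}.
\]
\item \emph{Completeness.} For every $t\le n$, if the prover makes $t-1$ submissions and the next one is a fresh draw from $D$, then that draw is rejected with probability at most $\eta+\delta$.
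\end{itemize}
\end{definition}

\begin{remark}
Suppose a memoryless verifier is unsound on an $\epsilon$ fraction of problems, as~\cite{BBLS} allows. On a stream of random problems, a prover can then get faulty proofs accepted at rate $\epsilon$. Definition~\ref{def:main} bounds this same rate, even when the prover also chooses the problems. It does not certify any individual proof. Corollary~\ref{cor:stateless} does, under an assumption on the prover used in training.
\end{remark}

Our public verifiers share one filter. An \emph{expert} $e$ maps each finite sequence of proofs to a set of steps. In a sequence $z_1,z_2,\dots$, it \emph{flags} $z_t$ if $z_t$ meets $e(z_1,\dots,z_{t-1})$. A finite pool $\cE$ of experts \emph{$(b,n_0)$-covers} $h$ if, for every sequence of at most $n_0$ proofs, some expert flags all but $b$ of the proofs that $h$ rejects. The pool is \emph{$\gamma$-light} if every output $C$ of every expert, on every input, has $\mu(C)\le\gamma$.

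\begin{algorithm}[ht]
\caption{Filtering with a pool of experts}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE Pool $\cE$, epoch length $n_0$, rate $\epsilon$.
\STATE Start an epoch: set the list $A$ to be empty and give every expert weight $1$.
\STATE On submission $z$, accept if and only if the experts $e$ for which $z$ meets $e(A)$ hold at most an $\epsilon/3$ fraction of the weight.
\STATE If $z$ is accepted, double the weights of those experts and append $z$ to $A$.
\STATE If $|A|=n_0$, go to line 1. Otherwise go to line 2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:filter}
Suppose $\cE$ $(b,n_0)$-covers $h^*$ and $\epsilon n_0\ge2(b+\log|\cE|)$. Then Algorithm~\ref{alg:filter} accepts at most $\epsilon n_0$ faulty proofs per epoch, and it is sound with burst $2\epsilon n_0$ on every sequence of submissions. If $\cE$ is $(\epsilon\eta/3)$-light, then in every state it rejects a draw from $D$ with probability at most $\eta$.
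\end{lemma}

\begin{proof}
Within an epoch the total weight is at most $|\cE|(1+\epsilon/3)^{n_0}\le|\cE|2^{\epsilon n_0/2}$. So each expert flags at most $\log|\cE|+\epsilon n_0/2$ members of $A$. By the covering property, $A$ contains at most $b+\log|\cE|+\epsilon n_0/2\le\epsilon n_0$ faulty proofs. An interval with $t$ acceptances contains at most $t/n_0$ whole epochs and parts of two others, which gives soundness. If the pool is light, then in any state the expected fraction of weight that flags $z\sim D$ is at most $\epsilon\eta/3$. Markov's inequality gives the last claim.
\end{proof}

\begin{theorem}\label{thm:finite}
Any finite class with $|H|\ge2$ is ATVPAC-learnable from $\lceil\frac{3}{\epsilon\eta}\ln\frac{|H|}{\delta}\rceil$ public proofs, for unlimited submissions and with burst $4\log|H|+2$.
\end{theorem}

\begin{proof}
For each $h$ that accepts all of $S$, take the expert with constant output $R_h$. This pool $(0,n_0)$-covers $h^*$. By a union bound it is $(\epsilon\eta/3)$-light with probability $1-\delta$. Apply Lemma~\ref{lem:filter} with $n_0=\lceil2\log|H|/\epsilon\rceil$.
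\end{proof}

A variant of the construction in~\cite[Theorem 4.11]{BBLS} shows that both memory and the factor $1/(\epsilon\eta)$ are needed. Call a verifier \emph{memoryless} if its set of accepted proofs is fixed after training.

\begin{proposition}\label{prop:easy}
Let $\delta\le\eta\le1/8$ and $N\ge2$. Take distinct proofs $z_0,\dots,z_N$ and $H=\{h_1,\dots,h_N\}$, where $h_i$ rejects only $z_i$. Suppose a learner ATVPAC-learns $H$ from $m\le(N-1)/(32\eta)$ secret proofs, for unlimited submissions and with finite burst. Then its verifier is not memoryless, and $\epsilon\ge1/(4N)$.
\end{proposition}

\begin{proof}
Draw distinct $i,j\in[N]$ uniformly and let $h^*=h_i$. Let $D$ put mass $1-8\eta$ on $z_0$ and spread the rest evenly over the other $N-1$ correct proofs in the list. Let the prover submit independent uniform elements of $\{z_1,\dots,z_N\}$.

At any given time, $z_j$ would be rejected with probability at most $(\eta+\delta)/(8\eta)\le1/4$. Also $\Pr[z_j\in S]\le1/4$. On the event $z_j\notin S$, the law of $(S,i,j)$ is symmetric in $i$ and $j$. So $z_i$ would be accepted with probability at least $1/2$. A memoryless verifier that accepts $z_i$ accepts every repetition of it, which violates soundness.

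For any verifier, the expected number of faulty acceptances in $n$ submissions is at least $n/(2N)$. The number of submissions of $z_i$ has mean $n/N$ and variance at most $n$. Hence soundness bounds the same expectation by $B+\epsilon n+\delta n/N+\sqrt n$. Let $n\to\infty$.
\end{proof}

\noindent Taking $N=\lfloor1/(8\epsilon)\rfloor$ gives a lower bound of $\Omega(1/(\epsilon\eta))$ with $d=d^*=1$.

\section{Verifier Classes of Bounded VC Dimension}

\subsection{Sample complexity when the training set is public}

We now state our main result.

\begin{theorem}\label{thm:main}
Let $4\le|H|<\infty$ and $L=\lceil\log\log|H|\rceil$. Then $H$ is ATVPAC-learnable from $m$ public proofs, for unlimited submissions and with burst $B$, where
\[
m=\tO\!\left(\frac{d^4d^{*3}L^2\log T}{\epsilon\eta}\right),\qquad B=\tO\big(d^3d^*L\log T\big).
\]
The learner and the verifier are deterministic, and soundness holds with certainty. With probability $1-\delta$ over $S$, every reachable state of the verifier accepts a $1-\eta$ fraction of $D$.
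\end{theorem}

By Lemma~\ref{lem:filter}, it suffices to build a small light pool that covers $h^*$. The sample is far too small for a union bound over the outputs of the experts, so lightness needs a different argument.

We begin with a counting device. Let $\cG$ be a family of subsets of a finite set $P$. For $\sigma\subseteq P$ and $\theta\in(0,1)$, put $\cG_\sigma=\{G\in\cG:\sigma\subseteq G\}$ and define the \emph{popular set}
\[
\Pop_\theta(\cG,\sigma)=\{v\in P:\ |\cG_{\sigma\cup\{v\}}|>\theta\,|\cG_\sigma|\}.
\]

\begin{lemma}\label{lem:pop}
(a) If all members of $\cG$ have size at most $g$, then $|\Pop_\theta(\cG,\sigma)|\le g/\theta$.

(b) Fix $G\in\cG$, start with $\sigma=\emptyset$, and repeatedly add to $\sigma$ an element of $G\setminus\Pop_\theta(\cG,\sigma)$. At most $\log|\cG|/\log(1/\theta)$ additions are possible.
\end{lemma}

\begin{proof}
Part (a) follows from $\sum_v|\cG_{\sigma\cup\{v\}}|\le g|\cG_\sigma|$. For (b), each addition multiplies $|\cG_\sigma|$ by at most $\theta$, and $\cG_\sigma$ always contains $G$.
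\end{proof}

Below, $P$ is a finite collection of disjoint sets of steps, which we call \emph{atoms}. We identify a set of atoms with its union, but its size is always the number of atoms. A proof meets at most $T$ atoms.

The next lemma replaces the union bound. A set with few atoms may still be heavy under $\mu$. The lemma learns one small set $P'$ outside which all members of a large family of such sets are light simultaneously.

\begin{lemma}\label{lem:shrink}
Let $r\ge1$ be an integer. Let $\cC$ be a family of at most $\theta^{-r}$ subsets of $P$, each of size at most $g$. From
\[
k=\lceil4r/\gamma\rceil\cdot\lceil\log(2T/(\gamma\delta))\rceil
\]
draws from $D$, one can construct a set $P'\subseteq P$ that always has size at most $(kT+1)^rg/\theta$. With probability at least $1-\delta$, it satisfies $\mu(C\setminus P')\le\gamma$ for all $C\in\cC$.
\end{lemma}

\begin{proof}
For a sample $W$, let $P'(W)$ be the union of $\Pop_\theta(\cC,\sigma)$ over all sets $\sigma$ of at most $r$ atoms of $P$ met by proofs in $W$. This set can only grow with $W$. Let $P'$ be its value on the whole sample. There are at most $(kT+1)^r$ choices of $\sigma$, so Lemma~\ref{lem:pop}(a) gives the size bound.

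{\it One set.} Let $W$ consist of $k_1=\lceil4r/\gamma\rceil$ draws, and fix $C\in\cC$. Read the draws in order, starting with $\sigma=\emptyset$. Whenever a draw meets an atom of $C\setminus\Pop_\theta(\cC,\sigma)$, add one such atom to $\sigma$. By Lemma~\ref{lem:pop}(b) there are at most $r$ additions, so every popular set that occurs is contained in $P'(W)$. Given the earlier draws, a draw causes an addition with probability $\mu(C\setminus\Pop_\theta(\cC,\sigma))$, and this is always at least $\mu(C\setminus P'(W))$. Summing over the draws and taking expectations,
\begin{equation}\label{eq:one}
\E_W\,\mu(C\setminus P'(W))\le r/k_1\le\gamma/4.
\end{equation}

{\it All sets.} Define the nonrandom set
\[
Y=\{v\in P:\ \Pr_W[v\notin P'(W)]>1/2\}.
\]
A proof that meets $C\cap Y$ also meets $C\setminus P'(W)$ with probability more than $1/2$ over $W$. So \eqref{eq:one} gives $\mu(C\cap Y)\le\gamma/2$ for every $C\in\cC$.

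The whole sample consists of $\lceil\log(2T/(\gamma\delta))\rceil$ independent copies of $W$. Hence each atom of $P\setminus Y$ is missing from $P'$ with probability at most $\gamma\delta/(2T)$. Since a proof meets at most $T$ atoms, $\E\,\mu(P\setminus(Y\cup P'))\le\gamma\delta/2$. By Markov's inequality, $\mu(P\setminus(Y\cup P'))\le\gamma/2$ with probability at least $1-\delta$. On this one event, every $C\in\cC$ satisfies
\[
\mu(C\setminus P')\le\mu(C\cap Y)+\mu(P\setminus(Y\cup P'))\le\gamma.\qedhere
\]
\end{proof}

We use this lemma repeatedly to construct the pool.

\begin{theorem}\label{thm:pool}
Let $4\le|H|<\infty$, $\gamma,\delta\in(0,1)$ and $n_0\ge1$. From a sample $S$ of $\tO(d^4d^{*3}L^2\log T/\gamma)$ proofs, one can deterministically construct a pool $\cE$ with $\log|\cE|=\tO(d^3d^*L\log T)$ such that:
\begin{itemize}
\item[(i)] $\cE$ $(b,n_0)$-covers every $h\in H$ that accepts all of $S$, where $b=O(d^2d^*L)$;
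\item[(ii)] with probability at least $1-\delta$, $\cE$ is $\gamma$-light.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Overview.} In each round we replace the current family $\cR$ of sets $R_h$ by an approximating subfamily of size at most $\sqrt{|\cR|}$. The approximation errors are so sparse that popular sets track them with $O(d)$ updates. Lemma~\ref{lem:shrink} makes these popular sets light outside a much smaller part of the domain. We treat that part in the same way, until nothing remains.

{\it Parameters.} Set
\[
r=768\,d^2d^*,\qquad I=64\,dd^*+1,\qquad q=LI,\qquad \gamma_0=\frac{\gamma}{q+1},\qquad\delta_0=\frac{\delta}{q+1}.
\]
Let $k$ be the sample size in Lemma~\ref{lem:shrink} for $r,\gamma_0,\delta_0$, and let $u_0=r\log(kT+1)$.

Split $S$ into an initial batch and $q$ batches of size $k$. Let $\cR$ initially consist of the sets $R_h$ that no proof in the initial batch meets. By (F2), an initial batch of size $\tO(\Delta/\gamma_0)$ ensures, with probability $1-\delta_0$, that $\mu(R)\le\gamma_0$ for all $R\in\cR$. The total sample size is $\tO(q^2r\log T/\gamma)$, as claimed.

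{\it One round.} Suppose $u:=\log|\cR|/(32d)$ exceeds $u_0$. Call two steps equivalent if they lie in the same members of $\cR$, and let $P_0$ be the set of equivalence classes. These are the atoms of this round. By (F1) applied to the dual family,
\[
|P_0|\le(|\cR|+1)^{d^*}\le2^{64dd^*u}.
\]
For $i=0,1,\dots$, as long as $P_i\ne\emptyset$, define
\begin{align*}
\cG_i&=\big\{(R\setminus R')\cap P_i:\ R,R'\in\cR,\ |(R\setminus R')\cap P_i|\le2^{-8u}|P_i|\big\},\\
\cC_i&=\big\{\Pop_{2^{-4u}}(\cG_i,\sigma):\ \sigma\subseteq P_i,\ |\sigma|\le16d\big\}.
\end{align*}
We have $|\cG_i|\le|\cR|^2=2^{64du}$. So at threshold $2^{-4u}$, the process of Lemma~\ref{lem:pop}(b) for $\cG_i$ makes at most $16d$ additions. By Lemma~\ref{lem:pop}(a), the members of $\cC_i$ have size at most $2^{-4u}|P_i|$. Their number is at most
\[
(|P_0|+1)^{16d}\le2^{96dd^*u\cdot16d}=(2^{2u})^r.
\]
Apply Lemma~\ref{lem:shrink} to $P_i$ and $\cC_i$ with $\theta=2^{-2u}$ and a fresh batch, and call the result $P_{i+1}$. Since $(kT+1)^r=2^{u_0}\le2^u$,
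\[
|P_{i+1}|\le2^u\cdot2^{-4u}\cdot2^{2u}\,|P_i|=2^{-u}|P_i|.
\]
Hence at most $I$ of the sets $P_i$ are nonempty. The batch is independent of $P_i$ and $\cC_i$, so with probability $1-\delta_0$,
\begin{equation}\label{eq:light}
\mu(C\setminus P_{i+1})\le\gamma_0\quad\text{for all }C\in\cC_i.
\end{equation}

Let $Q$ be the average of the uniform distributions on the nonempty $P_i$. Apply (F3) with $\xi=2^{-8u}/I$ to get a subfamily $\cR'\subseteq\cR$. Since $u\ge r\ge I$, we have $30I\le2^{8u}$, and therefore
\[
|\cR'|\le(30I\cdot2^{8u})^d\le2^{16du}=\sqrt{|\cR|}.
\]
Given $R\in\cR$, choose $R'\in\cR'$ with $Q(R\triangle R')\le\xi$. Then $G_i:=(R\setminus R')\cap P_i$ has size at most $2^{-8u}|P_i|$, so it belongs to $\cG_i$. The sets $P_i$ decrease to the empty set, so
\begin{equation}\label{eq:cover}
R\subseteq R'\cup\bigcup_i(G_i\setminus P_{i+1}).
\end{equation}
The round ends by replacing $\cR$ with $\cR'$. Passing to a subfamily does not increase $d$ or $d^*$.

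{\it The decomposition.} Each round at least halves $\log|\cR|$. After at most $L$ rounds we reach a family $\cR^\circ$ with $\log|\cR^\circ|\le32du_0$. A \emph{component} $c$ is a round together with an index $i$ for which $P_i\neq\emptyset$. There are at most $q$ components, one for each batch used. For such a $c$, write $\cG_c=\cG_i$, $P_c=P_i$, $P'_c=P_{i+1}$ and
\[
U_c(\sigma)=\Pop_{2^{-4u}}(\cG_c,\sigma)\setminus P'_c,
\]
where $u$ is the value in that round. By iterating \eqref{eq:cover}, every $R$ in the initial family satisfies
\begin{equation}\label{eq:decomp}
R\subseteq R^\circ\cup\bigcup_c(G_c\setminus P'_c)\qquad\text{for some }R^\circ\in\cR^\circ\text{ and }G_c\in\cG_c.
\end{equation}

{\it The experts.} An expert is specified by a set $R^\circ\in\cR^\circ$ and a set of triples $(t,j,c)$. Here $t\in[n_0]$, $j\in[T]$, and each component $c$ occurs at most $16d$ times. The expert keeps a set $\sigma_c\subseteq P_c$ for each component, initially empty. After reading $z_t$, for each of its triples $(t,j,c)$, it adds to $\sigma_c$ the atom of $P_c$ that contains the $j$th step of $z_t$, if there is one. Its output is
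\[
R^\circ\cup\bigcup_cU_c(\sigma_c).
\]
With $b=16dq$, we have $\log|\cE|\le32du_0+b\log(n_0Tq+1)$, which is within the stated bound.

{\it Lightness.} With probability at least $1-(q+1)\delta_0=1-\delta$, the initial batch succeeds and \eqref{eq:light} holds for every component. Every output is then a union of at most $q+1$ sets with $\mu\le\gamma_0$. This proves (ii).

{\it Covering.} Let $h$ accept all of $S$, and fix a decomposition \eqref{eq:decomp} of $R_h$. Given a sequence of at most $n_0$ proofs, we use this $R^\circ$ and choose the triples in order of time. Suppose the $j$th step $v$ of $z_t$ lies in $R_h$, but the expert built so far does not flag $z_t$. Then $v\notin R^\circ$, so $v\in G_c\setminus P'_c$ for some $c$. Also $v\notin U_c(\sigma_c)$. Thus the atom of $v$ lies in $G_c\setminus\Pop_{2^{-4u}}(\cG_c,\sigma_c)$. We add one such triple $(t,j,c)$, which does not affect the flags up to time $t$.

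Each $\sigma_c$ then follows the process of Lemma~\ref{lem:pop}(b) for $G_c$, so each component is used at most $16d$ times. The resulting expert belongs to $\cE$ and fails to flag at most $b$ of the proofs that $h$ rejects. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:pool} with $\gamma=\epsilon\eta/3$. The bound on $\log|\cE|$ depends on $n_0$ only through $b\log n_0$. So some $n_0=\tO(d^3d^*L\log T/\epsilon)$ satisfies $\epsilon n_0\ge2(b+\log|\cE|)$. The target accepts all of $S$, and Lemma~\ref{lem:filter} gives the result.
\end{proof}

Balcan et al.~\cite{BBLS} also ask whether provers with suitable guarantees can help. Our verifier can be shown in full to a prover, and this gives a positive answer under their original definition~\cite[Definition 4.8]{BBLS}. Call a prover \emph{searching} if, given a nonempty set of proofs, it returns a member, and returns a faulty member whenever one exists. The learner is not told whether the returned proof is faulty.

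\begin{corollary}\label{cor:stateless}
With access to a searching prover, $H$ is $(1-\eta)$-TVPAC-learnable from $\mathrm{poly}(d,d^*,L,\log T)\cdot\tO(1/(\epsilon\eta))$ correct proofs and $\tO(d^3d^*L\log T)$ calls to the prover. The learned verifier is memoryless and rejects every faulty proof of every problem. With probability $1-\delta$, on a $1-\epsilon$ fraction of problems it accepts a $1-\eta$ fraction of the proofs, both measured under $D$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with soundness error $1/2$ and completeness error $\epsilon\eta/n_0$. This is possible because $n_0$ depends only logarithmically on the completeness error. Run one epoch. At time $t$, give the prover the set $Z_t$ of proofs that would now be accepted, and submit its answer. Stop early if $Z_t$ is empty. Output the verifier that accepts exactly $\bigcap_tZ_t$.

At most $n_0/2$ of the answers are faulty, so some $Z_t$ contains no faulty proof. Hence neither does the intersection. With probability $1-\delta$, the intersection has $D$-measure at least $1-\epsilon\eta$. Markov's inequality over problems finishes the proof.
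\end{proof}

\subsection{Sample complexity when the training set is secret}\label{sec:secret}

A secret training set removes the dependence on $L$ and $d^*$, at the price of a limit on the number of submissions. We use the following result of Bassily et al.~\cite{BNS}. Given $N=\sqrt n\,\alpha^{-2}\,\mathrm{polylog}(n,1/\alpha,1/\delta)$ secret i.i.d.\ samples, an efficient mechanism answers $n$ adaptively chosen queries, each asking for the population mean of a $[0,1]$-valued function. With probability $1-\delta$, all its answers are accurate to within $\alpha$.

\begin{theorem}\label{thm:secret}
Any class with $1\le\Delta<\infty$ is ATVPAC-learnable from $\tO(\Delta\sqrt n/(\epsilon^3\eta))$ secret proofs, for $n$ submissions and with burst $\tO(\Delta)$. The verifier runs in polynomial time given an oracle for weighted empirical risk minimization over $H$ on whole proofs.
\end{theorem}

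\begin{proof}
Choose $K=\tO(\Delta/(\epsilon\eta))$ so that
\[
b:=\Delta\log(2K+1)+\log(2K/\delta)+1\le\epsilon\eta K/6.
\]
Let $H_0$ be the set of verifiers that accept the first $K$ training proofs. For a list $A$ of proofs, let $F(A)$ be the largest number of its entries rejected by a single $h\in H_0$. One oracle call computes $F(A)$. Writing $+$ for concatenation, $F$ is monotone and subadditive, and it ignores order.

Let $W_K\sim D^K$, and let $W_j$ be its first $j$ entries. The double-sample argument and (F1) give
\[
\Pr[F(W_K)\ge b-1]\le(2K+1)^\Delta2^{-(b-1)}=\delta/(2K).
\]
So with probability $1-\delta/2$ over $H_0$, this event has conditional probability at most $1/K$, and then $\E F(W_K)\le b$. Fix such an $H_0$.

{\it The verifier.} For $j$ uniform in $\{0,\dots,K-1\}$, define
\[
\Phi(A)=\E\,F(A+W_j),\qquad s(A,z)=\Phi(A+z)-\Phi(A).
\]
The score $s(A,z)$ is the mean of a $\{0,1\}$-valued function of $(j,W_K)$. Form $N$ independent copies of $(j,W_K)$ from the remaining training proofs. Give them to the mechanism above, with accuracy $\epsilon/6$ and failure probability $\delta/2$. In total this uses $K(N+1)$ proofs.

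Let $A$ list the proofs accepted in the current epoch. Accept $z$ if the mechanism's estimate of $s(A,z)$ is at most $\epsilon/3$. Start a new epoch after $n_0=\lceil2b/\epsilon\rceil$ acceptances.

{\it Soundness.} If the estimates are accurate, every accepted proof has score at most $\epsilon/2$. Since $h^*\in H_0$, the number of faulty proofs accepted in an epoch is at most
\[
F(A)\le\Phi(A)\le b+\epsilon n_0/2\le\epsilon n_0.
\]
As in Lemma~\ref{lem:filter}, the burst is at most $2\epsilon n_0\le4b+2$.

{\it Completeness.} For every list $A$, the average over $j$ telescopes:
\[
\E_{z\sim D}\,s(A,z)=\frac{\E F(A+W_K)-F(A)}{K}\le\frac bK\le\frac{\epsilon\eta}{6}.
\]
If the estimates are accurate, a rejected proof has score above $\epsilon/6$. By Markov's inequality, a fresh draw has such a score with probability at most $\eta$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We next show that neither theorem of the previous section can be improved to a bound that is polynomial in the VC dimension alone.

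\begin{theorem}\label{thm:lower}
Let $\epsilon,\eta,\delta\le1/20$, and let $m,B\ge1$ be integers. There are finite classes with one problem and $\Sigma=\{0,1\}$ as follows.
\begin{itemize}
\item[(a)] A class with $d,\Delta\le3$ and $L,\log T=O((m+B)\log(m+B))$ is not ATVPAC-learnable from $m$ public proofs, for $10B$ submissions and with burst $B$.
\item[(b)] A class with $d,\Delta=O(\log 2m)$ is not ATVPAC-learnable from $m$ secret proofs, for $40000\,m^2B$ submissions and with burst $B$.
\end{itemize}
\end{theorem}

The idea is to build chains of faulty proofs whose possible next elements look like independent random strings. A prover can then begin a chain whose next elements are the honest proofs. To keep the VC dimension constant, any two elements of a chain hold a secret sharing of all its lower-level randomness.

\paragraph{Chains.} Fix $N\ge2$ and put $s_i=(8N)^{i+1}$. A \emph{pad array} $p$ consists of a string $p_{ij}\in\{0,1\}^{s_{\min(i,j)}}$ for each ordered pair of distinct $i,j\in[N]$. We call $\min(i,j)$ the \emph{level} of this pad, and write $p_{<l}$ for the pads of level below $l$.

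The pads in $p_{<l}$ have total length at most $2N\sum_{i<l}s_i\le s_l/2$. A sequence $\bi$ of distinct indices can be written in $N^2\le s_l/2$ bits. So for each $l$ we can fix an injective encoding $\langle\bi,p_{<l}\rangle\in\{0,1\}^{s_l}$.

For a sequence $\bi=(i_1,\dots,i_t)$ of distinct indices, define the \emph{word} $y(p,\bi)=(i_t,\lambda)$. Its \emph{index} is $i_t$, and its \emph{label} $\lambda$ has one field for each $j\ne i_t$:
\[
\lambda[j]=\begin{cases}
p_{j\,i_t}\oplus\langle\bi,p_{<\min(j,i_t)}\rangle&\text{if }j\in\{i_1,\dots,i_{t-1}\},\\
p_{i_t\,j}&\text{otherwise.}
\end{cases}
\]
The \emph{chain} $K(p,\bi)$ is the set of words $y(p,\bi_{\le s})$ for $1\le s\le t$. The empty set also counts as a chain.

\begin{lemma}\label{lem:chain}
(a) The family of chains has VC dimension at most three.

(b) Fix $\bi$, possibly empty, and let $p$ be uniform. Then the labels of the words $y(p,(\bi,j))$ for $j\notin\bi$ are independent and uniform.
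\end{lemma}

\begin{proof}
(a) Let $(i,\lambda)$ and $(j,\lambda')$ be two words of $K(p,\bi)$, the later of which has position $t$. Then
\begin{equation}\label{eq:share}
\lambda[j]\oplus\lambda'[i]=\langle\bi_{\le t},p_{<\min(i,j)}\rangle.
\end{equation}
Take any four words of $K(p,\bi)$. Mark the two with the largest indices and the one that comes last. Let $y$ be an unmarked word, and let $l$ be its index. Suppose $K(p',\bi')$ contains the marked words.

Apply \eqref{eq:share} in both chains to the two words with the largest indices. It shows that $p'$ and $p$ agree on all pads of level at most $l$. Apply it again to the last word and another marked word. It shows that $\bi'$ and $\bi$ agree up to the position of $y$. These data determine $y$, so $y\in K(p',\bi')$. Hence no four words are shattered.

(b) Field $j'$ of the word with index $j$ is $p_{jj'}$ if $j'\notin\bi$. Otherwise it is the XOR of $p_{j'j}$ with a function of pads of lower level. Distinct fields use distinct pads in this way. Exposing the pads in increasing order of level proves the claim.
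\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\it The class.} Let $J=1$ for (a) and $J=4000m^2$ for (b). Put $w=10B$ and $N=100(Jw+m)$. Consider tuples $(j,\lambda^1,\dots,\lambda^J)$, where each $\lambda^\rho$ is a label for index $j$. Encode them injectively as binary traces of a common length $T$.

For each $\rho\in[J]$ and each chain $K$, the class contains a verifier $h_{\rho,K}$. It says NO only at the last step of the tuples with $(j,\lambda^\rho)\in K$. Both $\log T$ and $L$ are $O(N\log N)$. By Lemma~\ref{lem:chain}(a), $d,\Delta\le3$ when $J=1$. In general there are at most $J(s+1)^3$ patterns on $s$ points, so $d,\Delta=O(\log2J)$.

Draw independent uniform labels $\lambda_j^\rho$ for $j\in[N]$ and $\rho\in[J]$. Let $D$ be uniform on the $N$ tuples $(j,\lambda_j^1,\dots,\lambda_j^J)$. Let $I_S$ be the set of indices in the training set. Suppose a successful learner exists. Its guarantees hold for each fixed instance, so we may average them over these random choices.

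{\it Probes.} Given $\rho\in[J]$ and $M\subseteq[N]$, a \emph{probe} does the following.
\begin{enumerate}
\item Draw $t$ uniformly from $[w]$, and a uniform sequence $\bi$ of $w$ distinct indices.
\item Set $\tilde\lambda_j=\lambda_j^\rho$ for $j\in M$. For $j\notin M$, draw a fresh uniform label $\tilde\lambda_j$.
\item Draw $p$ uniformly, conditioned on $y(p,(\bi_{<t},j))=(j,\tilde\lambda_j)$ for all $j\notin\bi_{<t}$. Lemma~\ref{lem:chain}(b) shows that this event has positive probability.
\item For $s=1,\dots,t$, submit the tuple in the support of $D$ with index $i_s$, but with its $\rho$th label replaced by the label of $y(p,\bi_{\le s})$.
\end{enumerate}
The probe \emph{succeeds} if its last submission is accepted. We need two bounds. Both remain valid if the probe follows earlier probes.

First, \emph{a probe with $M=\emptyset$ succeeds with probability at most $0.21$.} In this case Lemma~\ref{lem:chain}(b) shows that $(p,\bi)$ is uniform and independent of $t$, of $D$, and of everything earlier. So we may draw it at the outset and take $h_{\rho,K(p,\bi)}$ as the target. This target accepts the support of $D$ except with probability $w2^{-s_1}\le0.01$. Consider the prover that continues step 4 up to $s=w$. These $w$ submissions are all faulty. By soundness, the expected fraction accepted is at most $B/w+\epsilon+\delta+0.01\le0.21$. That expected fraction is the success probability.

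Second, \emph{if $M$ is chosen before the probe starts, the probe succeeds with probability at least}
\begin{equation}\label{eq:honest}
0.9-\big(w+\E\,|[N]\setminus M|\big)/N.
\end{equation}
To see this, let the target accept everything, and replace the last submission by a fresh draw from $D$, with index $j$. The lengths of all probes are independent coins of the prover, so we may condition on them and apply completeness. The draw is accepted with probability at least $0.9$. The first $t-1$ submissions do not use $i_t$, so we can couple $i_t=j$ whenever $j\notin\bi_{<t}$. If also $j\in M$, the last submission of the probe equals the fresh draw. This proves \eqref{eq:honest}.

{\it Public training set.} Run one probe with $M=[N]\setminus I_S$. By \eqref{eq:honest} it succeeds with probability at least $0.89$. But $\tilde\lambda$ is uniform and independent of $S$, and $J=1$. So the verifier's view has the same law as when $M=\emptyset$, and the success probability is at most $0.21$. This contradiction proves (a).

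{\it Secret training set.} The prover now runs $J$ probes and keeps a score for each index. Initially every index is \emph{active} and has score zero. In round $\rho$ it does the following.
\begin{enumerate}
\item Draw $\beta\in(0,1)$ with density $1/(\pi\sqrt{\beta(1-\beta)})$. For each active $j$, independently draw $x_j\sim\mathrm{Bernoulli}(\beta)$ and put $\phi_{j,\rho}=(x_j-\beta)/\sqrt{\beta(1-\beta)}$. For inactive $j$, put $\phi_{j,\rho}=0$.
\item Run a probe with this $\rho$ and $M=\{\text{active }j:x_j=1\}$. Let $a_\rho\in\{0,1\}$ indicate its success.
\item Add $a_\rho\phi_{j,\rho}$ to the score of each $j$. Deactivate the indices just submitted, and all indices whose score exceeds $10\sqrt J$.
\end{enumerate}
This takes at most $Jw=40000m^2B$ submissions.

Let $\cF_\rho$ consist of $S$, the verifier's coins, all random choices and verdicts of earlier rounds, and the labels $\lambda_j^{\rho'}$ with $\rho'\ne\rho$. If $j$ is active and outside $I_S$, then $\lambda_j^\rho$ has not yet been used. So given $\cF_\rho$, the labels $\tilde\lambda_j$ of these indices are independent and uniform, whatever the values $x_j$. It follows that $\E[a_\rho\mid\cF_\rho,\beta,x]$ depends on $(\beta,x)$ only through the $x_j$ for active $j\in I_S$.

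Condition on $I_S$, and take $j\notin I_S$. By the previous paragraph, the score of $j$ is a martingale whose increments have second moment at most one. By Doob's inequality, it ever exceeds $10\sqrt J$ with probability at most $0.01$. So the expected number of inactive indices at the start of any round is at most $(J-1)w+m+N/100$.

Let $f_\rho(\beta)=\E[a_\rho\mid\cF_\rho,\beta]$, which is a polynomial in $\beta$. At $\beta=0$ the probe has $M=\emptyset$, and at $\beta=1$ the set $M$ consists of all active indices. Our two bounds give $\E f_\rho(0)\le0.21$ and $\E f_\rho(1)\ge0.88$. Differentiating the product of Bernoulli probabilities gives
\[
\E\Big[a_\rho\sum_{j\in I_S}\phi_{j,\rho}\ \Big|\ \cF_\rho,\beta\Big]=\sqrt{\beta(1-\beta)}\,f_\rho'(\beta).
\]
Integrate against the density of $\beta$. Each round raises the expected total score of $I_S$ by $\E[f_\rho(1)-f_\rho(0)]/\pi\ge1/5$.

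On the other hand, the final score of $j$ is at most $10\sqrt J+\max_\rho|\phi_{j,\rho}|$. Since $\E[\sum_\rho\phi_{j,\rho}^2\mid I_S]\le J$, the conditional expectation of this score is at most $11\sqrt J$. Thus $J/5\le11m\sqrt J$, which means $J\le3025m^2$. This contradicts the choice of $J$ and proves (b).
\end{proof}

\begin{remark}
Writing each tuple as a single step gives the same bounds with $T=1$ and a large alphabet. So the dependence on $L$ in Theorem~\ref{thm:main} is necessary separately from the dependence on $T$.
\end{remark}

\section{Discussion}

The linear lower bound for learning trustable verifiers from correct proofs depends on judging each proof in isolation. A verifier with memory can keep the rate of accepted faulty proofs low against any prover, with no further supervision. At bounded VC dimension, this costs a number of examples polylogarithmic in the proof length, even when nothing is hidden from the prover.

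Three questions remain. Theorem~\ref{thm:main} depends on $d^*$, which can be exponential in $d$, and we do not know whether $\mathrm{poly}(d,L,\log T)$ proofs suffice. The sample size grows as $L^2$, while our lower bound is only nearly linear in $L$. Finally, the construction enumerates the class. It would be valuable to have a public verifier with the same guarantee that, like the secret one, needs only an optimization oracle.

\appendix

\section{Prediction under Adaptive Adversarial Injections}\label{app:injection}

In the model of~\cite{GHMS,YB}, a binary target $f^*\in F$ and a distribution $D$ are fixed and unknown. In each of $n$ rounds, an adversary who sees the whole past either injects a point of its choice or lets a \emph{clean} point be drawn from $D$. The learner is not told which. It predicts or abstains, and then sees the label. Its loss is the number of mistakes plus the number of abstentions on clean rounds. There is no trusted training set.

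\begin{theorem}
Let $F$ be a finite class with $|F|\ge4$, VC dimension $d$ and dual VC dimension $d^*$. Some learner has expected loss
\[
\tO\big(d^{4/3}\,d^*\,(n\log\log|F|)^{2/3}\big)
\]
against every adaptive adversary.
\end{theorem}

\begin{proof}
As in~\cite{YB}, we guess which rounds are clean. We combine the guesses by a weighted vote of specialists~\cite{FSSW}.

Apply Theorem~\ref{thm:pool} with $T=1$, $n_0=n$ and $\delta=1/n$ to the family of disagreement sets $\{f\triangle f':f,f'\in F\}$. This family has at most $|F|^2$ members. By Sauer's lemma its two dimensions are $O(d)$ and $O(d^*)$. So the sample size is $m=\tO(V/\gamma)$, where $V=d^4d^{*3}(\log\log|F|)^2$. By repeating experts, assume that the pool always has the same size $|\cE|$.

A \emph{specialist} is given by a set of $m$ rounds and a position in the pool. It sleeps until those rounds are over. It then builds the pool from their points and picks some $\hat f\in F$ consistent with their labels. From then on it feeds each point to its expert. It sleeps if the point is flagged, and otherwise predicts with $\hat f$. Add one specialist that always sleeps. There are $Z\le n^m|\cE|+1$ specialists.

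Suppose there are at least $m$ clean rounds. The first $m$ clean points form a sample from $D^m$, and $f^*\triangle\hat f$ contains none of them. By (i), some specialist that uses these rounds makes at most $b$ mistakes. Call it the benchmark. When (ii) holds, each expert in this pool flags each later clean point with conditional probability at most $\gamma$. Its number $c$ of clean flags therefore satisfies $\E\,2^c\le(1+\gamma)^n$. Taking a maximum over the pool, the benchmark sleeps on $O(m+\log|\cE|+\gamma n)$ clean rounds in expectation. If there are fewer than $m$ clean rounds, take the specialist that always sleeps as the benchmark.

Give each specialist weight one, and put $\theta=\sqrt{(\ln Z+b)/n}$. If the awake specialists hold less than a $\theta$ fraction of the weight, abstain and multiply their weights by $1+\theta$. Otherwise predict with their weighted majority, and after a mistake halve the weights of those that erred.

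Let $M$ count our mistakes, and let $A$ count our abstentions while the benchmark is awake. Comparing its weight with the total weight gives
\[
(1+\theta)^A\,2^{-b}\le Z\,(1+\theta^2)^n\,(1-\theta/4)^M.
\]
For $\theta\le1$ this implies $A+M\le8\sqrt{(\ln Z+b)n}$. For $\theta>1$ the same bound is trivial. So the expected loss is $\tO(\sqrt{Vn/\gamma}+V/\gamma+\gamma n)$. If $V<n$, take $\gamma=(V/n)^{1/3}$. Otherwise the stated bound is at least $n$.
\end{proof}

\end{document}
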